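# The computational price of double truncation in zero-inflated Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian vector whose coordinates are replaced by zero when they leave known intervals. The likelihood has $2^p$ terms, which has led to estimating the latent graph from couples of variables. We prove that the full likelihood can outperform every polynomial-size procedure if and only if one-way functions of logarithmic depth exist. In that case the loss is as large as possible. For standardised variables all truncated at $\pm t$, we construct, in dimension $t^{-1-\varepsilon}$, two models whose graphs differ by one strong edge. The likelihood ratio test separates them with a bounded number of observations. Every polynomial-size test needs of the order of $t^{-2}$ observations, and the likelihood of a single couple attains this order. The proof shows that double truncation can reveal the value of any shallow Boolean formula in the signs of a Gaussian vector while concealing everything else about these signs.

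## 1 Introduction

The conditional dependencies of a Gaussian vector are described by the nonzero entries of its precision matrix. Gégout-Petit, Gueudin-Muller and Karmann (2019) studied the recovery of this graph when each variable is recorded only between two points of truncation, a zero being recorded otherwise. They set aside the full likelihood because of its complexity, estimated each covariance from the likelihood of a couple, and applied the graphical lasso. As with any composite likelihood (Varin, Reid and Firth, 2011), one would like to know how much information is lost, and whether a better algorithm could recover it.

Truncated and censored Gaussian data have a substantial algorithmic literature. Daskalakis et al. (2018) learn a Gaussian law truncated to a known set in polynomial time. Bhattacharyya et al. (2025) treat coordinatewise censoring through couples, with a sample size inversely proportional to the probability that a couple is observed. Augugliaro, Abbruzzo and Vinciotti (2020) work with the full likelihood when the side of the censoring is recorded. In that case, as with a single truncation, the likelihood involves the Gaussian measure of a convex set, which can be approximated in randomised polynomial time (Applegate and Kannan, 1991). With double truncation, a zero does not tell which tail it comes from, and convexity is lost.

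Known lower bounds concern other situations. Fotakis et al. (2021) show that fitting a Gaussian mean to data coarsened by non-convex partitions is NP-hard in the worst case. When the truncation set or the missingness mechanism is unknown, there are lower bounds for restricted classes of algorithms (Diakonikolas et al., 2024; Diakonikolas, Kane and Pittas, 2026; Verchand et al., 2026). Gupta et al. (2024) derive the hardness of posterior sampling from one-way functions, for non-Gaussian priors that contain the hard function. To our knowledge, no gap between statistical and computational sample sizes was known for a Gaussian vector with known points of truncation.

We prove that such a gap exists exactly when one-way functions of logarithmic depth exist. This assumption follows from most of the usual hardness assumptions of cryptography (Applebaum, Ishai and Kushilevitz, 2006). The gap already appears with identical points of truncation $\pm t$ and a single unknown edge. In our example the full likelihood decides this edge from $O(1)$ observations. No efficient test can decide it from $o(t^{-2})$ observations, that is, before its two endpoints are likely to have been nonzero together. The pairwise approach is then optimal among efficient procedures up to a constant factor, although it needs of the order of $t^{-2}$ times more data than the full likelihood.

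The difficulty is that the model has no obvious room for a computation. The latent law is Gaussian, and a window that tests a variable also discloses its value whenever it is hit. We overcome this by building from windows a device that occasionally reveals $x^3+w$ and nothing else, and that discloses $x$ much more rarely. The other ingredients are adapted from cryptography:

- polynomial secret sharing (Shamir, 1979; Ben-Or, Goldwasser and Wigderson, 1988), and the connectivity scheme of Benaloh and Rudich (see Beimel, 2011);
- the theorem of Barrington (1989) in its $SU(2)$ form (Ambainis, Schulman and Vazirani, 2006), with the randomisation of Kilian (1988) and Ishai and Kushilevitz (2000);
- the Gaussian convolution argument of Peikert (2010).

Bitansky et al. (2025) also pass from a leaky encoding to a universal one, in a different model. The general link between testing gaps and cryptography is due to Goldreich (1990).

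Section 2 describes the model, the tests and the tools. Section 3 proves three propositions and deduces the main result, Theorem 3.1. Section 4 discusses its scope. Three auxiliary lemmas are proved in the Appendix.

## 2 Model and testing procedures

### 2.1 Model

Let $X\sim\mathcal N_p(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. We observe
$$Y_j=X_j\,\mathbf 1_{a_j\le X_j\le b_j},\qquad j=1,\dots,p,$$
where the points of truncation $a_j<b_j$ are known. We write $P_\Sigma$ for the law of $Y$. With $\Theta=\Sigma^{-1}$, the graph has an edge $\{j,k\}$ when $\Theta_{jk}\ne0$. The partial correlation of this edge is $-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$.

### 2.2 Testing procedures

Given two known matrices $\Sigma^0,\Sigma^1$ and an $n$-sample of $Y$, the *advantage* of a test $\varphi$ is
$$P_{\Sigma^1}^{\otimes n}(\varphi=1)-P_{\Sigma^0}^{\otimes n}(\varphi=1).$$
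Its maximum is the total variation distance $\mathrm{TV}(P_{\Sigma^0}^{\otimes n},P_{\Sigma^1}^{\otimes n})$, attained by the likelihood ratio test.

A *test of size $s$* is a Boolean circuit with at most $s$ gates and inputs, each input being a measurable $\{0,1\}$-valued function of one entry of the sample. The circuit may depend arbitrarily on the two models. Tests of polynomial size thus cover all polynomial-time algorithms, randomised or not, even after unlimited preprocessing.

**Definition 2.1 (Gap).** Consider a sequence of such problems, indexed by $\lambda\in\mathbb N$, in which $p$, $n$ and the inverse eigenvalues of $\Sigma^0,\Sigma^1$ are at most $\lambda^{O(1)}$. It *has a gap* if there is $c>0$ such that every sequence of tests of size $\lambda^{O(1)}$ has advantage at most $\mathrm{TV}(P_{\Sigma^0}^{\otimes n},P_{\Sigma^1}^{\otimes n})-\lambda^{-c}$ for all large $\lambda$.

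### 2.3 Some theoretical tools

#### 2.3.1 One-way functions

A sequence of maps $F_\lambda$ between bit strings of length $\lambda^{O(1)}$ is *in $\mathrm{NC}^1$* if each output bit is given by a formula of depth $O(\log\lambda)$ with binary AND and with NOT gates. It is *one-way* if, for uniform $\omega$, circuits of polynomial size find a preimage of $F_\lambda(\omega)$ with probability $O(\lambda^{-A})$ for every $A$. Our only assumption is the following.

**(H)** There is a one-way function in $\mathrm{NC}^1$.

We use two published results.

**(F1)** (Haitner, Reingold and Vadhan, 2013.) Under (H), there is a pseudorandom generator in $\mathrm{NC}^1$. Using independent copies, we may take it to be a map $\mathsf G_\lambda:\{0,1\}^r\to\{0,1\}^{r+\lambda}$ with $r=\lambda^{O(1)}$. Circuits of polynomial size distinguish its value at a uniform point from a uniform string with advantage $O(\lambda^{-A})$ for every $A$.

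**(F2)** (Impagliazzo and Luby, 1989; see Applebaum, Ishai and Kushilevitz, 2006, for the preservation of $\mathrm{NC}^1$.) Let $F_\lambda$ be in $\mathrm{NC}^1$ and let $c>0$. Suppose that, for every sequence $I_\lambda$ of randomised circuits of polynomial size and all large $\lambda$, the laws of $(\omega,F_\lambda(\omega))$ and $(I_\lambda(F_\lambda(\omega)),F_\lambda(\omega))$ are at distance at least $\lambda^{-c}$. Then (H) holds.

Unless stated otherwise, distances between laws are in total variation. We often use the bound
$$\mathrm{TV}\big(\mathcal N(a,\kappa^2I),\mathcal N(a',\kappa^2I)\big)\le |a-a'|/\kappa. \tag{2.1}$$

#### 2.3.2 Devices

We first allow arbitrary windows and singular Gaussian vectors.

**Definition 2.2 (Device).** A *device* is a finite list of affine forms $\ell_j(x,g)$, each with a bounded interval called its *window*. The vector $x$ is the *input*. The entries of $g$, called *noise variables*, are independent $\mathcal N(0,\kappa^2)$. Each form has at least one noise coefficient of modulus at least $1$. The *output* gives the value of each form that falls in its window (a *hit*), and a blank for each of the others. A *decoder* is a function of the output, not depending on $\kappa$.

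The device has *size* at most $S$ if two conditions hold. First, the numbers of forms and of variables, the coefficients and the endpoints are all bounded by $S$. Second, the guarantees stated for its decoder remain true when the hit values are altered by at most $1/S$.

Devices can be composed: we may run several of them, with independent noise, on inputs that are affine functions of a common input and of further noise variables.

Accuracy is measured by an integer $R$, the *level*, which we may assume larger than any given constant. **A statement at level $R$ is required to hold for every $\kappa\in[1/R,R]$.** In the constructions, $A\ll B$ means that $B=A^C$ for an integer constant $C$ large enough for the estimates that follow. Parameters are chosen from left to right. In proofs about devices, *small* means at most $R^{-2}$, and *with high probability* means outside an event of small probability. Each of these proofs adds up a bounded number of small errors.

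## 3 Hardness results

### 3.1 Computing with truncation

#### 3.1.1 Formulas in the signs of the input

**Proposition 3.1.** *Let $f(x)\in\{0,1\}$ be a formula of depth $D$ in the bits $\mathbf 1_{x_i>0}$, $i\le r$, and let $R\ge\max(r,4^D)$. There is a device of size $R^{O(1)}$ such that, at level $R$ and for all inputs whose coordinates have moduli in $[1/R,R]$:*

*(a) a decoder returns $f(x)$ with probability at least $1-1/R$;*

*(b) if $|x_i|=|x_i'|$ for all $i$ and $f(x)=f(x')$, the outputs on $x$ and $x'$ are within distance $1/R$.*

#### 3.1.2 Proof of Proposition 3.1

We need three lemmas, proved in the Appendix. The first reveals a number modulo $1$, and otherwise only a very noisy version of it. It is used in the second lemma and again in Subsection 3.3.

**Lemma 3.1.** *Let $s\ge1$ and $0<\eta<1/2$. Let $H_1,\dots,H_k$ be independent $\mathcal N(0,2s^2)$ variables, called masks. A mask is hidden if its distance to $\mathbb Z$ is less than $\eta$. For $w\in\mathbb R$, let $\mathcal C(w)$ consist of $w+\sum_iH_i$ and of the masks that are not hidden.*

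1. *The distances of the hidden masks to $\mathbb Z$ have a sum of expectation at most $3\eta^2k$. Hence $\mathcal C(w)$ determines $w\bmod1$ with at most this mean error.*
2. *There is a Markov kernel $\mathcal S$ such that, for every $w$, $\mathcal C(w)$ is within distance $e^{-2\eta k}+ke^{-s^2}$ of $\mathcal S(w\bmod 1,\ w+sg)$, where $g$ is standard normal.*

The second lemma is the source of nonlinearity. Put $\pi_0=1.1\,e^{-10}$.

**Lemma 3.2.** *There are a device of size $R^{O(1)}$ with input $(x,w)$ and an integer $N\ge0$, called its status and depending only on the noise, such that, at level $R$ and for inputs in $[-R,R]^2$:*

1. *$\mathbb P(N=0)\le\pi_0$ and $\mathbb P(N=1)\ge8\pi_0$.*
2. *With probability at least $1-1/R$, a decoder returns $N$ and, if $N=1$, returns $x^3+w$ within $1/R$.*
3. *If $x^3+w=x'^3+w'$, the laws of the two outputs given $N\ge1$ are within distance $1/R$.*

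The third lemma removes the failures.

**Lemma 3.3.** *Let $F$ be a polynomial of degree at most $3$ in at most $9$ variables, with coefficients bounded by $R$. There is a device of size $R^{O(1)}$ such that, at level $R$ and for inputs bounded by $R$:*

1. *a decoder returns $F(x)$ within $1/R$ with probability at least $1-1/R$;*
2. *if $F(x)=F(x')$, the two outputs are within distance $1/R$.*

**Step 1: a product of quaternions.** We claim that, for every pure unit quaternion $u$, $u^{f(x)}$ is a product of constant unit quaternions and of at most $4^D$ *instructions* $v^{\mathbf 1_{x_i>0}}$, with $v$ a pure unit quaternion. We argue by induction on the formula.

For a negation, write $u^{1-f}=u(-u)^f$. For a conjunction, take pure unit quaternions $v,v'$ orthogonal to $u$ and at angle $\pi/4$, oriented so that $vv'=-(1+u)/\sqrt2$. Their commutator is $(vv')^2=u$. Therefore
$$u^{f\wedge f'}=v^f\,v'^{f'}(-v)^f(-v')^{f'}.$$

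**Step 2: affine factors.** Let $R\ll Q$. For an instruction $v^{\mathbf 1_{x_i>0}}$, put $y=Qx_i$ and consider
$$e^{\pi v/4}\prod_{j=0}^{Q^2-1}(2j+yv)(2j+1-yv). \tag{3.1}$$
All the factors lie in the complex plane spanned by $1$ and $v$. For $y>0$, the product over $j$ has argument $\sum_j\beta_{2j}$, where
$$\beta_l=\int_l^{l+1}\frac{y}{y^2+a^2}\,da.$$
The $\beta_l$ decrease, $\beta_0\le1/y$, and $\sum_{l<2Q^2}\beta_l=\arctan(2Q^2/y)$. This argument thus differs from $\pi/4$ by at most $1/(2y)+y/(4Q^2)\le R/Q$. It changes sign with $y$. Hence the direction of (3.1), meaning its quotient by its modulus, is within $R/Q$ of the instruction.

Substituting (3.1) for every instruction gives quaternions $M_1(x),\dots,M_q(x)$ with $q=Q^{O(1)}$. We arrange that $M_q=1$. Each $M_l$ is affine in one coordinate $x_i$, and its modulus is at least $1$ and depends only on $|x_i|$. Let $m_l=M_l/|M_l|$. Then $\Pi=m_1\cdots m_q$ is within $R^2/Q$ of $u^{f(x)}$.

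**Step 3: randomisation.** Let $K_0=K_q=1$. Let $K_1,\dots,K_{q-1}$ and $g$ be quaternions whose components are noise variables. Put
$$Z_l=\overline{K}_{l-1}M_l(x)K_l\quad(l<q),\qquad Z_q=\overline K_{q-1}+g/\sqrt Q.$$
Each real component of each $Z_l$ is a polynomial of degree at most $3$ in at most $9$ variables. We apply Lemma 3.3 to each of them, at a level $R'\gg Q$. With high probability, all their inputs are bounded by $R'$.

With high probability, all $|K_l|$ are at least $1/(qQ)$ and $|g|/\sqrt Q\le|K_{q-1}|/100$. Each $K_l\overline K_l$ is a positive real number. So the product of the directions of the decoded $Z_l$ is, with high probability, within $1/10$ of $u^{f(x)}$. This proves (a).

For (b), let $m_l'$ and $\Pi'$ correspond to $x'$. For $1\le l<q$, set
$$K_l'=(m_1'\cdots m_l')^{-1}m_1\cdots m_l\,K_l.$$
By rotation invariance, $(K_l')$ has the law of $(K_l)$. Replacing $(x,K)$ by $(x',K')$ leaves $Z_1,\dots,Z_{q-1}$ unchanged. It changes $Z_q$ by a quaternion of modulus $|K_{q-1}||\Pi-\Pi'|\le2R^2|K_{q-1}|/Q$. We compensate for this by a shift of $g$, which costs $O(R^2/\sqrt Q)$ by (2.1). All $4q$ polynomials then take the same values in the two experiments, and Lemma 3.3 bounds the remaining distance by $4q/R'$. ∎

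### 3.2 Identical points of truncation

From now on all points of truncation are $\pm t$, with $t\to0$. A quantity is *negligible* if it is $O(t^A)$ for every $A$. Two laws are *indistinguishable* if, for every $A$, the largest advantage of a test of size $t^{-A}$ between them is negligible.

Let $z$ be standard normal, let $\ell$ be a centred Gaussian variable independent of $z$, and let $c\in\mathbb R$. The *probe of $\ell$ at $c$* is the standard normal variable
$$\sqrt{1-\tau^2}\;\frac{\ell-cz}{\omega_c}+\tau\xi,\qquad \omega_c^2=\operatorname{Var}\ell+c^2,\qquad\tau=t^6,$$
where each probe has its own independent standard normal $\xi$. The term $\tau\xi$ only serves to make the covariance matrix nonsingular. For $\tau=0$, the truncated probe is nonzero exactly when
$$|\ell/z-c|\le t\,\omega_c/|z|. \tag{3.2}$$
For $\tau=t^6$, this criterion fails with probability $O(\tau)$, because $(\ell-cz)/\omega_c$ has a bounded density.

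We shall use at most $t^{-2}$ probes, on grids of mesh $h\ge t^2\omega_c$. Outside an event of negligible probability, all $|\xi|$ are then at most $\log(1/t)$. In that case two adjacent nonzero probes of the same variable determine $z$ within $t^3$.

The next result builds a *lock*: a family of probes that determines a Gaussian variable but conceals its sign from efficient tests.

**Proposition 3.2.** *Assume (H) and let $0<\varepsilon<1$. There is $c_0\in(0,1/4]$ such that, for small $t$ and $\delta=t^{c_0}$, the following holds. There are a standard normal variable $G$ and at most $t^{-1-\varepsilon}$ probes, jointly Gaussian with $G$, whose truncated vector $Y^{\rm lock}$ satisfies:*

*(a) some function of $Y^{\rm lock}$ is within $\delta$ of $G$ with probability at least $1-\delta$;*

*(b) there is a Markov kernel $\mathcal K$ such that $(G,Y^{\rm lock})$ is within distance $\delta$ of $(G,Y')$, where $Y'\sim\mathcal K(G)$, and such that $\mathcal K(a)$ and $\mathcal K(-a)$ are indistinguishable, uniformly in $a\in\mathbb R$.*

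**Proof.** Let $\lambda=\lceil t^{-c_0}\rceil$ and take $\mathsf G_\lambda$ from (F1). For an input $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^r\times\mathbb R^{r+\lambda}$, define
$$f(x)=\begin{cases}\mathsf G_\lambda(\text{sign bits of }x')&\text{if }x_0>0,\\ \text{sign bits of }x''&\text{otherwise.}\end{cases}$$
Let $\lambda\ll R$. At level $R$, take one device from Proposition 3.1 for each bit of $f$, and one from Lemma 3.3 for $x_0^2$. Add a noise variable with window $[-R^2,R^2]$, so that some form is hit with high probability. Move the constant term of each form into its window. The total size is at most some $S=\lambda^{O(1)}$, with $S\geq R$. We choose $c_0$ so small that $S^{10}\le t^{-\varepsilon}$.

Let $z$ and the entries of $\tilde x,\tilde g$ be independent standard normal variables, and put $G=\tilde x_0$. We run the devices on the input $x=\tilde x/z$ with noise $g=\tilde g/z$. Given $z$, the noise has scale $\kappa=1/|z|$. Except with probability $O(r/R)$, both $\kappa$ and all $|x_i|$ lie in $[1/R,R]$.

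Let $h=t/(4R)$. For each form $\ell_j$, take the probes of $\ell_j(\tilde x,\tilde g)$ at all points of $h\mathbb Z$ in its window. There are $O(S^3/t)\le t^{-1-\varepsilon}$ of them. Since $1\le\omega_c\le3S^2$, the right side of (3.2) lies between $4h$ and $\sqrt t/2$. Except with probability $O(S\sqrt t)$, no value $\ell_j(x,g)$ is within $\sqrt t$ of an endpoint of its window. Outside these exceptional events, and those on which (3.2) fails, two facts follow.

- If $\ell_j$ is not hit, all its probes are zero.
- If $\ell_j$ is hit, two adjacent probes are nonzero. Their positions give $\ell_j(x,g)$ within $\sqrt t\le1/S$, and their values give $z$ within $t^3$.

The decoders therefore yield $f(x)$, and $x_0^2$ within $1/R$, with total failure probability $o(1/\lambda)$. The string $f(x)$ is in the image of $\mathsf G_\lambda$ if $x_0>0$. Otherwise it is in this image with probability at most $2^{-\lambda}$. This determines the sign of $x_0$, and hence $G=zx_0$ within $\delta$, which proves (a).

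We now define $\mathcal K(a)$. Set $\tilde x_0=a$, and draw $z$ and the other input variables. For each bit $f_i$ and each $b\in\{0,1\}$, fix in advance a vector of signs on which $f_i=b$. Run the $i$-th device on the input that has these signs and the moduli of $x$. From its output, compute a list $Y_{i,b}$ of truncated probes: zeros for the blank forms, and the defining formula with fresh $\xi$ for the hit forms. Treat the remaining forms in the same way, using $|x_0|$ in place of $x_0$. The kernel returns these last probes together with the lists $Y_{i,f_i(x)}$.

The two facts above, Proposition 3.1(b) and Lemma 3.3 show that $(G,Y^{\rm lock})$ and $(G,Y')$ are within distance $o(1/\lambda)$.

Finally, condition on $z$, on the moduli and on all the precomputed probes. Their joint law is the same for $a$ and $-a$, and they are independent of the signs of $x'$ and $x''$. A test of $Y'$ now becomes a circuit of comparable size applied to $f(x)$. This string is pseudorandom for one of the values $\pm a$ and uniform for the other. Thus (F1) gives (b). ∎

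### 3.3 Detection of an edge

**Proposition 3.3.** *Assume (H) and let $0<\varepsilon<1$. For all small $t$, there are $p\le t^{-1-\varepsilon}$ and $p\times p$ correlation matrices $\Sigma^0,\Sigma^1$, with eigenvalues at least $t^{15}$, such that the following holds when all points of truncation are $\pm t$.*

*(a) $\Sigma^0_{12}=0$ and $\Sigma^1_{12}=1/2$. The graph of $\Sigma^1$ is that of $\Sigma^0$ with the one additional edge $\{1,2\}$, whose partial correlation is at least $2/7$.*

*(b) For every $n$, the likelihood ratio test has advantage at least $1-2e^{-n/500}$.*

*(c) For every fixed $A$, all tests of size $t^{-A}$ have advantage at most $Ct\sqrt n+o(1)$, uniformly in $n$. Here $C$ is an absolute constant.*

**Proof.**

**Step 1: construction.** Put $L=\log(1/t)$ and
$$m=\lceil L^2\rceil,\quad k=\lceil L^5\rceil,\quad\eta=L^{-3},\quad s=t^{-1/2},\quad l_0=L^3s,\quad h=\frac{ts}{4L}.$$
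To a standard normal variable $U$ we attach the following *block* of coordinates. Take $m$ independent locks $(G_i,Y_i^{\rm lock})$ from Proposition 3.2, applied with $\varepsilon/2$. Take standard normal variables $g,z$ and masks $H_1,\dots,H_k\sim\mathcal N(0,2s^2)$. All of these are independent of each other and of $U$. Set
$$w=\frac{U+g}{\sqrt L}+L\sum_{i=1}^mG_i,\qquad T=w+\sum_{i=1}^kH_i.$$
The block consists of:

- the probes of the $m$ locks;
- the probes of $T$ at all $c\in h\mathbb Z\cap[-l_0,l_0]$;
- the probes of each $H_i$ at those points of this grid whose distance to $\mathbb Z$ is at least $2\eta$.

We call the last two families the *outer probes*. They all use the variable $z$, there are $O(L^9/t)$ of them, and they satisfy $s\le\omega_c\le2l_0$.

Let $(X_1,X_2)=(U,V)$ be standard normal variables with correlation $\theta$, where $\theta=0$ for $\Sigma^0$ and $\theta=1/2$ for $\Sigma^1$. The other coordinates of $X$ form one block attached to $U$ and one attached to $V$, built from independent variables. Then $p\le t^{-1-\varepsilon}$ for small $t$.

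For a unit vector $(v',v'')\in\mathbb R^2\times\mathbb R^{p-2}$, the corresponding combination of the $X_j$ has standard deviation at least
$$\max\big(\tau|v''|,\ |v'|/\sqrt2-\sqrt p\,|v''|\big)\ge\tau/(4\sqrt p).$$
This gives the bound on the eigenvalues.

The density of $X$ is that of $(U,V)$, times the conditional density of the first block given $U$, times that of the second given $V$. The last two factors do not depend on $\theta$. So the only off-diagonal entry of $\Theta$ that depends on $\theta$ is $\Theta_{12}=-\theta/(1-\theta^2)$.

The first block depends on $U$ only through $U+g$, so its Fisher information about $U$ is at most $1$. For $\theta=1/2$ we get $\Theta_{11}=\Theta_{22}\le7/3$ and $\Theta_{12}=-2/3$. This proves (a).

**Step 2: the full likelihood.** With probability $1-o(1)$, the ratios $T/z$ and $H_i/z$ all lie in $[-l_0/2,l_0/2]$. By (3.2), $T$ then has two adjacent nonzero probes. So does every mask for which $H_i/z$ is at distance at least $3\eta$ from $\mathbb Z$. A nonzero probe locates the corresponding ratio within $2tl_0/|z|$.

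By Lemma 3.1(1), applied with $3\eta$, the masks without a nonzero probe contribute $O_{\mathbb P}(\eta^2k)=O_{\mathbb P}(1/L)$ to $T/z$ modulo $1$. The block thus determines $w/z\bmod1$ within $O_{\mathbb P}(1/L)$, and $z$ within $t^3$.

With probability at least $1-m\delta$, the locks give $L\sum_iG_i$ within $Lm\delta$. By subtraction we obtain $(U+g)/(z\sqrt L)$ modulo $1$, within $O_{\mathbb P}(1/L)$. This number tends to $0$ in probability, so the reduction modulo $1$ causes no ambiguity. Hence the block determines $U+g$ up to $o_{\mathbb P}(1)$.

The two variables recovered from the two blocks have correlation $\theta/2$. Their estimated signs agree with probability $\frac12+\frac1\pi\arcsin(\theta/2)+o(1)$. For small $t$, this is below $0.505$ under $\Sigma^0$ and above $0.575$ under $\Sigma^1$. Compare the frequency of agreements with $0.54$. By Hoeffding's inequality, each error probability is at most $e^{-n/500}$. The likelihood ratio test has at least the same advantage, which proves (b).

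**Step 3: an indistinguishable modification of the block.** Condition on $U=u$. Put $\zeta=2tl_0/\eta=2L^6\sqrt t$ and $\mathcal E=\{\zeta\le|z|\le L\}$. We modify the block in three stages.

First, we truncate the outer probes with $\tau=0$, and only afterwards apply the factor $\sqrt{1-\tau^2}$ and the noise $\tau\xi$ to the nonzero ones. Given $U$, each probe has variance at least $1/2$. This stage therefore changes the law by $O(p\tau)=O(t^4)$.

Second, on $\mathcal E$, (3.2) shows that all probes of $H_i$ vanish when $H_i/z$ is at distance less than $\eta$ from $\mathbb Z$. Given $z$, the outer probes are thus computed from the observation $\mathcal C(w/z)$ of Lemma 3.1, with scale $s/|z|$. On $\mathcal E$, we replace this observation by
$$\mathcal S\big(w/z\bmod1,\ (w+sg')/z\big), \tag{3.3}$$
where $g'$ is an independent standard normal variable. The change is negligible.

Third, we replace $w/z\bmod1$ in (3.3) by an independent uniform variable. We claim that the laws before and after this stage are indistinguishable, uniformly in $u$.

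Write $sg'=s'(g_0'+\dots+g_m')$, with $s'=s/\sqrt{m+1}$ and independent standard normal $g_i'$. Put $B_0=g/\sqrt L+s'g_0'$, and $B_i=LG_i+s'g_i'$ for $i\ge1$. Then
$$w+sg'=u/\sqrt L+\sum_{i=0}^mB_i.$$
Let $\mu$ be the law of $(G_i,Y_i^{\rm lock},B_i)$. Let $\mu'$ be the law of $(G_i,Y_i',s'g_i')$, where $Y_i'\sim\mathcal K(G_i)$. By Proposition 3.2(b) and (2.1), the signed measure $\Delta=\mu-\mu'$ has total variation norm at most $4\delta$.

The advantage of a test is the integral, with respect to $(\mu'+\Delta)^{\otimes m}$, of a function bounded by $1$. Expand this product. The terms with more than $m/2$ factors $\Delta$ have total norm at most $2^m(4\delta)^{m/2}$, which is negligible. The other terms have total norm at most $(1+4\delta)^m\le2$. It therefore suffices to treat the case where the triples indexed by a set $J$, with $|J|\ge m/2$, are independent with law $\mu'$, and the other triples are fixed.

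For each $i\in J$ in turn, draw $Y_i'$ from $\mathcal K(|G_i|)$ instead of $\mathcal K(G_i)$. Once $G_i$ and all other inputs of the test are fixed, Proposition 3.2(b) shows that the effect is negligible. After these replacements, the signs of the $G_i$, $i\in J$, enter only through $w/z\bmod1$.

Condition on $z$, with $|z|\le L$, on the $|G_i|$ and on $B_0$. The variable $g$ remains Gaussian, with variance at least $1/2$. So the $j$-th Fourier coefficient of $w/z\bmod1$ has squared modulus at most
$$e^{-2\pi^2j^2/L^3}\prod_{i\in J}\cos^2(2\pi jLG_i/z).$$
For $j\ne0$, each squared cosine has mean $\frac12(1+e^{-8\pi^2j^2L^2/z^2})\le\frac34$. By Parseval's identity, the distance of $w/z\bmod 1$ to the uniform law has mean square $O(L^{3/2}(3/4)^{m/2})$. This is negligible, and the claim follows.

We may assume $n\le t^{-2}$, since (c) is trivial otherwise. Given all the values of $U$ and $V$, the $2n$ blocks of the sample are independent. We modify them one at a time, fixing the others. The advantage of a test of size $t^{-A}$ changes by $O(nt^4)=o(1)$.

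**Step 4: the modified sample carries little information.** Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $\mathcal M_u$ be the law of the modified block given $U=u$. We show that
$$d_H^2(\mathcal M_u,\mathcal M_{u'})\le Ct\big(1+(u-u')^2\big). \tag{3.4}$$
By convexity, we may condition on $z$, $g$ and the locks with their $G_i$, and average the squared distance. Passing from $u$ to $u'$ shifts $w$ by at most $|u-u'|$. There are three cases.

- On $\mathcal E$, the block depends on $u$ only through $w+sg'$. The squared distance is at most $(u-u')^2/s^2=t(u-u')^2$.
- The event $|z|>L$ has negligible probability.
- If $|z|<\zeta$, a variable has a nonzero outer probe only when its modulus is at most $b=2l_0\zeta$. The outer probes are then computed from the pair $(\tilde H,\tilde T)$ obtained by observing the masks and $T$ through the window $[-b,b]$.

In the third case, both components of the pair contain a hit with probability at most $\beta=k(b/s)^2=O(tL^{23})$. The same bound holds under the product of their marginals. Two laws with equal marginals and this property are within distance $4\beta$. The marginal of $\tilde H$ does not depend on $u$, and that of $\tilde T$ contributes at most $t(u-u')^2$. The squared distance is therefore $O(\beta+t(u-u')^2)$. This case has probability at most $\zeta$, and $\zeta\beta=o(t)$. Hence (3.4) holds.

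Let $W_1$ consist of $Y_1$ and the first modified block, and define $W_2$ similarly. Let $D(u,u')$ be the Hellinger distance between the laws of $W_1$ given $U=u$ and given $U=u'$. By (3.4),
$$D(u,u')^2\le Ct\big(1+(u-u')^2\big)+2\cdot\mathbf 1_{\min(|u|,|u'|)\le t}.$$
Let $e_l$, $l\ge1$, be the orthonormal Hermite polynomials. Put
$$\psi_l=\mathbb E[e_l(U)\mid W_1],\qquad\rho_l=\mathbb E\psi_l^2,\qquad\Psi_l(u)=\mathbb E[\psi_l\mid U=u].$$
If $U'$ is an independent copy of $U$, then
$$2\rho_l=\mathbb E\big[(e_l(U)-e_l(U'))(\Psi_l(U)-\Psi_l(U'))\big].$$
The Cauchy–Schwarz inequality gives
$$|\Psi_l(u)-\Psi_l(u')|^2\le2D(u,u')^2\big(\mathbb E[\psi_l^2\mid U=u]+\mathbb E[\psi_l^2\mid U=u']\big).$$
Applying it once more, we obtain
$$\rho_l\le\mathbb E\big[(e_l(U)-e_l(U'))^2D(U,U')^2\big]\le C'lt.$$
The last step uses $\mathbb E[U^2e_l(U)^2]=2l+1$ and Cramér's classical bound $e_l(u)^2e^{-u^2/2}\le2$.

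By Mehler's formula, the likelihood ratio of $(W_1,W_2)$ for $\theta=1/2$ against $\theta=0$ is $1+\sum_{l\ge1}2^{-l}\psi_l(W_1)\psi_l(W_2)$. The $\chi^2$ divergence is thus at most $(\sum_l2^{-l}\rho_l)^2=O(t^2)$. It bounds the Kullback–Leibler divergence. By Pinsker's inequality, the two modified $n$-samples are within distance $O(t\sqrt n)$. Together with Step 3, this proves (c). ∎

### 3.4 Characterisation of the gap

We can now state the main result. It shows that (H) cannot be weakened, and that the slightest gap in this model forces the gap of Proposition 3.3.

**Theorem 3.1.** *The following statements are equivalent.*

*(i) There is a one-way function in $\mathrm{NC}^1$.*

*(ii) Some sequence of testing problems between Gaussian laws zero-inflated by double truncation has a gap.*

*(iii) For every $\varepsilon\in(0,1)$ and all small $t$, there are two models as in Proposition 3.3. In particular, they have dimension at most $t^{-1-\varepsilon}$, identical points of truncation $\pm t$, and graphs that differ by one edge. The likelihood ratio test decides this edge from $O(1)$ observations, whereas tests of polynomial size have vanishing advantage when $n=o(t^{-2})$.*

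**Proof.** Proposition 3.3 shows that (i) implies (iii). Taking $t=1/\lambda$ and $n=2000$ shows that (iii) implies (ii). Now assume (ii), with exponent $c$, and put $\delta=\lambda^{-c}/20$.

Cut the $j$-th axis at $a_j$, at $b_j$ and at the points of $h\mathbb Z\cap[-1/h,1/h]$. Under either hypothesis, the partial derivatives of the density of the latent sample have $L^1$ norms $\lambda^{O(1)}$. For a suitable $h=\lambda^{-O(1)}$, its law is therefore within $\delta$ of a law that has the same cell probabilities and is uniform on each bounded product cell, the unbounded cells having total mass $o(\delta)$. We replace each nonzero entry of the observed sample by the index of its cell. This reduces the distance between the hypotheses by at most $3\delta$.

The discretised sample can be generated within distance $\delta$ in $\mathrm{NC}^1$. Indeed, write $X=\Sigma^{1/2}g$. Round the matrix to $O(\log\lambda)$ bits, and approximate each $g_i$ by a table of quantiles indexed by $O(\log\lambda)$ random bits. With enough bits, all entries fall in the correct cells with probability at least $1-\delta$. Functions of $O(\log\lambda)$ bits and iterated sums have logarithmic depth. We obtain a map $F_\lambda(b,\omega)$ in $\mathrm{NC}^1$, in which the bit $b$ selects the hypothesis.

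Suppose that circuits of polynomial size invert $F_\lambda$ in the sense of (F2), with error less than $\delta$, for infinitely many $\lambda$. Averaging the bit returned by $\lceil\delta^{-2}\rceil$ independent runs estimates the posterior probability of $b=1$ with mean error at most $2\delta$. Comparing this estimate with $1/2$ gives a test whose advantage is within $8\delta$ of the optimum for the generated laws.

Passing from the generated laws to the true discretised laws costs at most $4\delta$ more. After fixing the random bits of the test, we have a circuit whose advantage is within $15\delta<\lambda^{-c}$ of that of the likelihood ratio test. This contradicts the gap. Hence (F2) applies and gives (i). ∎

**Remarks 3.1.**

- *The order $t^{-2}$ is exact.* In any model with $\Sigma_{12}=\theta\in\{0,1/2\}$ and points of truncation $\pm t$,
$$\mathbb P(Y_1Y_2\ne0)=\frac{2t^2}{\pi\sqrt{1-\theta^2}}\,\big(1+O(t^2)\big).$$
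By Chernoff's bound, counting these events gives advantage at least $1-2e^{-c_1nt^2}$, for an absolute constant $c_1>0$. The likelihood ratio test based on the couple $(Y_1,Y_2)$ does at least as well.
- *The dimension is nearly minimal.* The whole sample is zero with probability at least $1-npt$. A bounded number of observations can thus suffice only if $p$ is at least of order $1/t$.
- *Graph estimation inherits the bound.* When $n=o(t^{-2})$, every polynomial-time graph estimator errs with probability at least $1/2-o(1)$ under one of the two models, even if it is given both matrices.

## 4 Discussion

Under (H), the difficulty of the full likelihood is a property of the zero-inflated model itself. Simulation, EM and variational methods of polynomial running time all fall under Proposition 3.3(c). In the worst case, none of them detects an edge with substantially fewer observations than the likelihood of its couple. Recording the side of each truncation would restore convexity, so the obstruction comes from the merging of the two tails into one zero.

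The result is a worst-case statement over models. Our examples have heavy zero inflation, large degrees and polynomially large condition numbers, and the polynomial bounds on the size of the devices have very high degree. We do not know whether a gap persists when the window is fixed and the condition number stays bounded as $p$ grows.

## Appendix A: Proof of Lemma 3.1

By Poisson summation, the density of $\mathcal N(a,\sigma^2)$ modulo $1$ differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2}$. For $\sigma\ge1$ this is at most $e^{-\sigma^2}$. Each mask is therefore hidden with probability at most $3\eta$, which gives the bound in point 1. To recover $w\bmod 1$, subtract the visible masks from $w+\sum_iH_i$.

For point 2, write $H_i=sg_i+sg_i'$ with independent standard normal variables, and let $u_i=H_i\bmod1$. Given $(g_i,u_i)$, the mask $H_i$ lies in $u_i+\mathbb Z$, with weights proportional to the density of $\mathcal N(sg_i,s^2)$. We keep this conditional law, but make each $u_i$ uniform and independent of $g_i$. This costs at most $ke^{-s^2}$.

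Except with probability $(1-2\eta)^k\le e^{-2\eta k}$, some mask is now hidden. Let $i$ be the first hidden index. It is a function of the $u_j$, so $g_i$ is standard normal and independent of the $u_j$ and of the other masks. Given all these variables, $w+H_i$ lies in $w+u_i+\mathbb Z$, with weights proportional to the density of $\mathcal N(w+sg_i,s^2)$.

This law depends on $w$ and $g_i$ only through $w\bmod1$ and $w+sg_i$. The kernel $\mathcal S$ draws the $u_j$, then the masks other than $H_i$, and finally $w+H_i$ from this law. ∎

## Appendix B: Proof of Lemma 3.2

Choose $R\ll\nu\ll Q\ll\sigma\ll M\ll s\ll\Gamma\ll\Gamma'$, and put
$$k=10M^3,\qquad h=M^{-4},\qquad\gamma_0=\frac1{8R^3},\qquad\gamma=\frac{\gamma_0}{Q^3}.$$
The idea is to split $Qx$ into many Gaussian summands, almost all of which are visible. A hidden summand conceals $x$, and its digits encode the powers of its own integer part. When exactly one summand is hidden, the visible ones select the linear form that completes the cube.

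**Step 1: the hidden set.** Let $A$ be the set of real numbers $y$ with the following property, where $a=\lfloor y\rfloor$. For $l=1,2,3$, the $l$-th digit of $y-a$ in base $M$ equals the first digit of the fractional part of $\gamma a^l$.

The set $A$ meets each interval $[a,a+1)$ in an interval of length $M^{-3}$. For $y\in A$, the numbers $M^{l-1}y$ and $\gamma a^l$ agree modulo $1$ up to $1/M$. Hence, for every integer $d$,
$$(3d^2+3dM+M^2)\,y+\gamma d^3\equiv\gamma(a+d)^3+O\Big(\frac{1+d^2}M\Big)\pmod 1. \tag{B.1}$$

Define the summands
$$G_j=\sigma g_j\quad(1\le j\le k),\qquad G_0=Qx+\nu g_0-\sum_{j=1}^kG_j.$$
For $j\ge1$, call $G_j$ *hidden* if $G_j\in A$. The other summands, including $G_0$, are *visible*. The status $N$ is the number of hidden summands.

For $j\ge 1$, the density of $G_j$ has total variation at most $R/\sigma$ as a function. Therefore
$$\sum_{a\in\mathbb Z}\Big|M^3\,\mathbb P(G_j\in A,\lfloor G_j\rfloor=a)-\mathbb P(\lfloor G_j\rfloor=a)\Big|\le R/\sigma. \tag{B.2}$$
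So $N$ is binomial with $k$ trials and mean $10(1+O(R/\sigma))$. For large $R$ it is close to a Poisson variable of mean $10$, which gives point 1.

**Step 2: the forms.** For an integer $v$ with $|vh|\le s$, the *cell* $v$ is the interval $[vh,(v+1)h)$. Each cell is contained in $A$ or disjoint from it. Let $\mathcal V_0$ be the set of all cells. For $j\ge1$, let $\mathcal V_j$ be the set of cells disjoint from $A$.

For each $i\in\{1,\dots,k\}$, list the elements of $\{0,\dots,k\}\setminus\{i\}$ as $j_1,\dots,j_k$, and build a layered graph. Its nodes are the triples $(i,l,u)$ with $0\le l\le k$, $u\in\mathbb Z$ and $|u|\le ks/h$. For each $v\in\mathcal V_{j_l}$, an arc labelled $(j_l,v)$ goes from $(i,l-1,u)$ to $(i,l,u+v)$ whenever both nodes exist.

The node $(i,0,0)$ is a *root*, and the nodes $(i,k,u)$ are *terminals*. Each node has a potential $\rho$. It is $0$ at the roots, and $\Gamma$ times a fresh noise variable elsewhere.

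Take $\nu^4$ masks $H_m$, each equal to $\sqrt2\,s$ times a fresh noise variable, and put $\eta=\nu^{-3}$. With one more noise variable $g'$, set
$$Z_{i,u}=(3d^2+3dM+M^2)G_i+\gamma d^3+\gamma_0w+g'/\nu,\qquad d=\lfloor hu\rfloor.$$
The device consists of four families of forms:

1. each $G_j$, once for every cell of $\mathcal V_j$, with that cell as window;
2. for each arc labelled $(j,v)$, the form $G_j+(\rho_{\rm head}-\rho_{\rm tail})/\Gamma'$, with the cell $v$ as window;
3. for each terminal $(i,k,u)$, the form $\rho_{i,k,u}+Z_{i,u}+\sum_mH_m$, with window $[-\Gamma^2,\Gamma^2]$;
4. each mask, once for every window $[l+\eta,l+1-\eta]$ with $l\in\mathbb Z$ and $|l|\le\Gamma$.

The number of forms, their coefficients and their windows are bounded by $R^{O(1)}$.

**Step 3: what the output contains.** Call an arc labelled $(j,v)$ *open* if $G_j$ lies in the cell $v$. With high probability, all $|G_j|$ are at most $s$, all $|H_m|$ are at most $\Gamma$, and all terminal forms are hit. Also with high probability, each $G_j$ is farther from $h\mathbb Z$ than the largest of the numbers $|\rho_{\rm head}-\rho_{\rm tail}|/\Gamma'$.

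On these events, the output is equivalent to the following data: the visible summands, the differences of potential along the open arcs, the terminal values, and the masks that are not hidden.

At most one open arc enters each node, and at most one leaves it. The open arcs thus form disjoint paths, each containing at most one terminal. Consider a terminal whose path, possibly reduced to one node, contains no root. Shifting all potentials on this path by $-Z_{i,u}-\sum_mH_m$ preserves their differences and turns the terminal value into its potential alone. We make these shifts for all such terminals, conditionally on the other noise variables. Since $\Gamma\gg s$, (2.1) shows that the law changes by a small amount.

The root $(i,0,0)$ is joined to a terminal exactly when all $G_j$ with $j\ne i$ are visible. Up to a small distance, we conclude the following.

- If $N\ge2$, the output is a randomised function of the visible summands.
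- If $N=1$ and $G_i$ is hidden, it is a randomised function of the visible summands and of $\mathcal C(Z_{i,u})$. Here $u=\sum_{j\ne i}\lfloor G_j/h\rfloor$, and $\mathcal C$ is the observation of Lemma 3.1 with scale $\kappa s$.

These randomised functions do not depend on the input. In the second case, $\mathcal C(Z_{i,u})$ can conversely be read from the actual output, by summing the differences of potential along the path.

**Step 4: decoding.** The status is the number of indices $j\geq 1$ with no hit in the first family. Suppose that $N=1$, and let $a=\lfloor G_i\rfloor$. Since $kh\le1$,
$$|a+d-Qx-\nu g_0|\le3.$$
With high probability $|\nu g_0|\le\nu^2$ and, by (B.2), $|G_i|\le\sigma^2$. Then $|d|\le2\sigma^2$, and (B.1) gives
$$Z_{i,u}\equiv\gamma_0(x^3+w)+g'/\nu+e\pmod1,\qquad|e|=O\Big(\frac{\nu^2}Q+\frac{\sigma^4}M\Big)\le\nu^{-2}, \tag{B.3}$$
where $e$ does not depend on $g'$.

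By Lemma 3.1(1), we know $Z_{i,u}\bmod1$ with mean error at most $3\nu^{-2}$. Since $|\gamma_0(x^3+w)|\le1/4$, we take its representative in $[-1/2,1/2)$ and divide by $\gamma_0$. With high probability, this returns $x^3+w$ with a small error.

The decoder forms a linear combination of hit values with coefficients $R^{O(1)}$, and reduces it modulo $1$ away from the discontinuity. It therefore tolerates alterations of size $R^{-O(1)}$. This proves point 2.

**Step 5: concealment.** When $N=1$, we have $|Z_{i,u}|\le M^{O(1)}$ with high probability. By Lemma 3.1(2) and (2.1), $\mathcal C(Z_{i,u})$ is then, up to a small distance, a randomised function of $Z_{i,u}\bmod1$ alone. Given the summands, (B.3) and (2.1) let us replace this residue by $\gamma_0(x^3+w)+g'/\nu\bmod1$, at a cost of at most $R/\nu$.

On $\{N\ge1\}$, the input now enters only through $x^3+w$ and through $G_0$. Condition on the set of hidden indices, let $i$ be the first of them, and condition also on all $G_j$ with $j\notin\{0,i\}$. Up to a constant, $G_0=Qx+\nu g_0-G_i$.

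By (B.2), $G_i$ can be coupled with a variable $G^*\sim\mathcal N(0,\kappa^2\sigma^2)$ so that $|G_i-G^*|\le1$, except with probability $O(R/\sigma)$. By (2.1), $\nu g_0-G_i$ is then within distance $O(R/\nu)$ of $\nu g_0-G^*$. The latter is Gaussian with standard deviation at least $\sigma/R$, so shifting it by $Qx$ changes its law by at most $QR^2/\sigma$.

Hence, up to a small distance, the law of $G_0$ does not depend on $x$. Since $\mathbb P(N\ge1)\ge1/2$, point 3 follows. ∎

## Appendix C: Proof of Lemma 3.3

**Step 1: the polynomial $x^3+w$.** Let $q=\lceil C\log R\rceil$ and $d=\lfloor2\pi_0q\rfloor$, and choose $R\ll A_1\ll A_2\ll R'$. Note that $e^{2q}=R^{O(1)}$. With fresh noise variables, define the random polynomials
$$P(y)=x+A_1\sum_{l=1}^dg_l\,y^l,\qquad W(y)=w+A_2\sum_{l=1}^{3d}g_l'\,y^l.$$
For $i=1,\dots,q$, run an independent copy of the device of Lemma 3.2, at level $R'$, on the input $(P(i/q),W(i/q))$. With high probability these inputs are bounded by $R'$.

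The statuses are independent of each other and of $(P,W)$. For a large constant $C$, Hoeffding's inequality shows that, with high probability, at most $d$ copies have status $0$ and at least $3d+1$ have status $1$.

The copies of status $1$ give $3d+1$ values of $P^3+W$, each within $1/R'$. This polynomial has degree at most $3d$, and its value at $0$ is $x^3+w$. If a node $i$ has $a$ interpolation nodes on its left and $b$ on its right, its Lagrange weight at $0$ has modulus
$$\prod_{j\ne i}\frac j{|j-i|}\le\frac{q^a}{a!}\,\frac{q^b}{b!}\le e^{2q}.$$
Interpolation therefore returns $x^3+w$ with a small error.

Now suppose that $x^3+w=x'^3+w'$. Condition on the set $J$ of copies of status $0$, with $|J|\le d$. Put
$$P'(y)=P(y)+(x'-x)\prod_{i\in J}\Big(1-\frac{qy}i\Big),\qquad W'=W+P^3-P'^3.$$
These polynomials have degrees at most $d$ and $3d$, and satisfy $P'(0)=x'$ and $W'(0)=w'$.

The moduli of the coefficients of the product over $J$ add up to at most $\prod_{i=1}^q(1+q/i)\le4^q$. By (2.1), the law of $P'$ is thus at a small distance from the law that $P$ has on the input $x'$. Given $P$, the polynomial $W'$ is a shift of $W$, by coefficients that are $A_1^{O(1)}$ with high probability. Since $A_2\gg A_1$, the pair $(P',W')$ is at a small distance from the pair built on $(x',w')$.

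Under $(P,W)$ and $(P',W')$, the copies in $J$ receive identical inputs. The other copies have status at least $1$ and receive inputs with the same value of $P^3+W$. By Lemma 3.2(3), the outputs are within distance $q/R'$. This proves the lemma for $x^3+w$.

**Step 2: a general polynomial.** The identity
$$24abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3$$
shows that $F=\sum_{j=1}^{j_0}\ell_j^3$, where $j_0$ is bounded and the $\ell_j$ are affine forms with coefficients $O(R)$.

Let $R\ll A\ll R'$. Put $\rho_0=\rho_{j_0}=0$, and $\rho_j=Ag_j$ for $0<j<j_0$. Apply Step 1, at level $R'$, to each input $(\ell_j(x),\rho_j-\rho_{j-1})$. With high probability, the sum of the decoded values is $F(x)$ up to a small error.

If $F(x)=F(x')$, put
$$\rho_j'=\rho_j+\sum_{i\le j}\big(\ell_i(x)^3-\ell_i(x')^3\big).$$
Then $\rho_0'=\rho_{j_0}'=0$, and by (2.1) the law of $\rho'$ is at a small distance from that of $\rho$. For every $j$,
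$$\ell_j(x')^3+\rho_j'-\rho_{j-1}'=\ell_j(x)^3+\rho_j-\rho_{j-1}.$$
Step 1 bounds the remaining distance between the outputs by $j_0/R'$. ∎
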